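# Sharp Soundness of Geometric Information Flow for Entire LLM Transcripts

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Information Flow (GIF), introduced by Štorek, Holzer, Zhang and Jana, scores the flow from a prompt span to the output of a language model by a Fisher log-determinant. Their soundness theorem says that, for one output token and a Gaussian perturbation of variance $\tau$, the true mutual information is at most the score plus $o(\tau)$. It gives no error bound at a positive scale, and it applies only while the flow tends to zero.

We prove a two-sided, non-asymptotic theorem for an entire autoregressive transcript. Let $I$ be the true flow into $n$ tokens, $G$ the mean log-determinant of the accumulated Fisher pullbacks, and $\Delta$ the KL divergence from the model to its logit linearization. Then
$$|\sqrt I-\sqrt G|\le\sqrt\Delta+33L^2\tau\sqrt n\,\max\{\sqrt I,\sqrt G\},$$
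where $L$ bounds the gradients of logit differences at the base prompt. The constants do not depend on the embedding dimension or the vocabulary, and tokens may depend on earlier tokens arbitrarily.

Under the original regularity assumption, the one-token error becomes $O(\tau^{3/2})$. If that assumption holds uniformly over prefixes, the score stays sound for $o(\tau^{-2})$ tokens, a range in which the flow can be unbounded. The exponent $3/2$, the horizon $\tau^{-2}$, the coefficient of $\sqrt\Delta$ and the order $L^2\tau\sqrt n$ are all optimal.

## 1. Introduction

An LLM agent reads private or untrusted text and then produces a long sequence of messages and tool calls. An information-flow policy must account for what this whole sequence reveals. Many tokens may repeat the same information, and early tokens determine which parts of the input the later ones expose.

GIF [1] measures such dependence by perturbing a span's embedding with $U\sim\mathcal N(0,\tau\,\mathrm{Id})$. For the next token $Y_1$ and the Fisher pullback $M_1$ at the base prompt, its main theorem [1, Theorem 3.25] is
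$$I(U;Y_1)\le\tfrac12\log\det(\mathrm{Id}+\tau M_1)+o(\tau)\qquad(\tau\to0^+).\tag{1}$$

**Limitations of existing approaches.** The remainder in (1) is unquantified, and it absorbs the difference between the log-determinant and the trace $\frac\tau2\operatorname{tr}M_1$. So (1) cannot see the saturation that the logarithm is meant to express. The standard non-asymptotic alternative is Efroimovich's inequality [4, 5],
$$I(U;Y)\le\tfrac12\log\det(\mathrm{Id}+\tau\bar M),\tag{2}$$
where $\bar M$ is the Fisher matrix averaged over all perturbations and outputs. It needs derivatives away from the base prompt, which the assumption of [1] does not control. It can also be exponentially larger than the flow (§2).

**Our Approach.** We add up the Fisher pullbacks along the generated transcript and take a single log-determinant. To compare this score with the flow, we track the observer's posterior by a strongly log-concave reference density. The reference uses the linearized likelihood raised to a power $\kappa$. Powers above one give soundness, and powers below one give the reverse inequality.

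Our contributions are as follows.

- **A finite-scale, two-sided theorem.** Theorem 3.9 bounds the error of the score for any transcript length, with explicit constants and no smoothness assumption away from the base prompt.
- **Optimal local soundness.** Corollary 3.10 replaces (1) by $|\sqrt I-\sqrt G|=O(\tau\sqrt n)$.
- **A budget monitor.** Corollary 4.1 bounds the leakage, and an attacker's success probability, when generation is halted at a score budget.
- **Matching lower bounds.** Section 5 proves the four optimality claims.

## 2. A Motivating Example

Suppose a span holds a record with $d$ fields. The agent first announces a uniformly random field $J$. It then emits $n$ yes/no tokens, each with log-odds $U_J$. Take $n=\lceil\tau^{-3/2}\rceil$ and $d=\lceil\tau^{-1/2}\rceil$, and let $\tau\to0$.

| Measure | Value | Order |
|---|---|---|
| Sum of one-token GIF scores | $\frac n2\log(1+\tau/4)$ | $\tau^{-1/2}$ |
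| Efroimovich's bound (2) | $\frac d2\log\bigl(1+(1+o(1))\frac{n\tau}{4d}\bigr)$ | $\tau^{-1/2}$ |
| Transcript score | $\frac12\log(1+n\tau/4)$ | $\log(1/\tau)$ |

The first measure charges every repetition as new information. The second spreads the repetitions over all $d$ fields, although each transcript touches only one. Theorem 3.9 shows that the third equals the true flow up to a factor $1+O(\tau^{1/4})$.

Now change the log-odds to $U_1U_2$. Every Jacobian at the base prompt vanishes, so the score is zero. Yet $\tau^{-2}$ tokens reveal a constant amount of information (Proposition 5.2). A transcript-level theorem must therefore charge for curvature.

## 3. Theory

We fix notation (§3.1), formulate the problem (§3.2), define the score (§3.3), and prove the main theorem (§3.4). The proofs appear inline. Unlike those of [1], they have not been machine-checked.

### 3.1 Notation and Preliminaries

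**The transcript channel.** Fix a prompt and a span of total embedding dimension $d$. The span is shifted once, by $u\in\mathbb R^d$, and the model generates $Y=(Y_1,\dots,Y_n)$ over a finite vocabulary. Token $t$ has law
$$\pi_t(\cdot\mid u)=\operatorname{softmax}z_t(u).$$
The logit map $z_t$ is measurable and differentiable at $0$. It may depend arbitrarily on the prefix $Y_{<t}$, and we suppress this dependence throughout.

Let $p_t=\pi_t(\cdot\mid0)$, and let $B_t=Dz_t(0)$ have rows $b_{t,y}$. The Fisher pullback of [1] at step $t$ is
$$M_t=B_t^\top\bigl(\operatorname{diag}p_t-p_tp_t^\top\bigr)B_t .$$
Let $L$ bound the Euclidean norm $|b_{t,y}-b_{t,y'}|$ over all steps, prefixes and tokens, and put
$$\sigma=L^2\tau .$$
We also allow *passive* steps, such as tool replies or padding, whose law $p_t$ depends only on the prefix. There $B_t=0$. Sums over tokens always run over the support of $p_t$. Logarithms are natural, and $a_+=\max\{a,0\}$.

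**Standard inequalities.** Call a probability density $\rho\propto e^{-\Phi}$ *admissible* if $\Phi$ is smooth and $\nabla^2\Phi$ is bounded and $\succeq\mathrm{Id}$. For admissible $\rho$ and Lipschitz $f$, we use the following facts.

- **(F1)** Brascamp–Lieb [17]: $\operatorname{Var}_\rho f\le\mathbb E_\rho[\nabla f^\top(\nabla^2\Phi)^{-1}\nabla f]\le\operatorname{Lip}(f)^2$.
- **(F2)** Bakry–Émery and Herbst [18, Ch. 5]: $\log\mathbb E_\rho e^{f-\mathbb E_\rho f}\le\operatorname{Lip}(f)^2/2$.
- **(F3)** Cramér–Rao: $\operatorname{Var}_\rho f\ge(\mathbb E_\rho\nabla f)^\top(\mathbb E_\rho\nabla^2\Phi)^{-1}(\mathbb E_\rho\nabla f)$.

Fact (F3) is Cauchy–Schwarz combined with the integration-by-parts identities $\operatorname{Cov}(f,\nabla\Phi)=\mathbb E\nabla f$ and $\operatorname{Cov}(\nabla\Phi)=\mathbb E\nabla^2\Phi$. We also use the Hellinger bound for arbitrary laws:

- **(F4)** $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\Vert Q)$.

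### 3.2 Problem Formulation

Let $\gamma=\mathcal N(0,\tau\,\mathrm{Id})$, and let $P$ be the joint law of $U\sim\gamma$ and the transcript generated from the perturbed prompt. The quantity to be controlled is
$$I:=I(U;Y)=\mathbb E_P\,\mathrm{KL}(P_{U\mid Y}\Vert\gamma).\tag{3}$$
We want to determine it from derivatives at the base prompt, with an error that is explicit in both $\tau$ and $n$. The main theorem needs no further hypothesis. To turn it into rates, we impose the locality assumption of [1] at every prefix.

**Assumption 3.1 (Local regularity).** There are $r>0$ and $K,\beta\ge0$ such that, at every non-passive step and prefix, $p_t(y)\ge e^{-\beta}$ and
$$\operatorname{osc}\bigl(z_t(u)-z_t(0)-B_tu\bigr)\le K|u|^2\qquad\text{for }|u|\le r.$$
Here $\operatorname{osc}$ is the largest coordinate minus the smallest.

*Remark.* For $n=1$ this follows from [1, Assumption 3.1], with $K=\sqrt2\,\|W\|_{\mathrm{op}}K_T(x)$ in the notation used there. The bound on $p_t$ only names a constant, because softmax probabilities are positive.

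### 3.3 Operational Measurement of Transcript Flow

**Definition 3.2 (Score and defect).** The *transcript score* and its mean are
$$\mathrm{GIF}(Y)=\tfrac12\log\det\Bigl(\mathrm{Id}+\tau\sum_{t=1}^nM_t\Bigr),\qquad G=\mathbb E_P\,\mathrm{GIF}(Y).$$
The *linearized channel* has token laws $q_t(y\mid u)\propto p_t(y)e^{b_{t,y}\cdot u}$. Let $Q$ be the joint law of $(U,Y)$ under this channel, again with $U\sim\gamma$. The *linearization defect* is $\Delta=\mathrm{KL}(P\Vert Q)$.

For $n=1$, $G$ is exactly the score in (1). By the chain rule,
$$\Delta=\sum_t\mathbb E_P\,\mathrm{KL}\bigl(\pi_t(\cdot\mid U)\,\Vert\,q_t(\cdot\mid U)\bigr).\tag{4}$$

**Lemma 3.3 (Size of the defect).** Under Assumption 3.1,
$$\Delta\le n\tau^2d(d+2)\Bigl(\frac{K^2}8+\frac{(\beta+Lr)(d+4)\tau}{r^6}\Bigr).$$

*Proof.* If two logit vectors differ by $h$, the KL divergence of their softmax laws is $\int_0^1s\operatorname{Var}_s(h)\,ds$, with the variance taken under the interpolated softmax law. This is at most $\operatorname{osc}(h)^2/8$. So each divergence in (4) is at most $K^2|u|^4/8$ when $|u|\le r$. When $|u|>r$, it is at most
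$$\max_y\log\frac1{q_t(y\mid u)}\le\beta+L|u|\le(\beta+Lr)\frac{|u|^6}{r^6}.$$
Both bounds hold at every prefix. Now use $\mathbb E|U|^4=d(d+2)\tau^2$ and $\mathbb E|U|^6=d(d+2)(d+4)\tau^3$. ∎

### 3.4 Transcript Soundness

In this subsection $P$ may be *any* joint law of $(U,Y)$ with $\Delta=\mathrm{KL}(P\Vert Q)<\infty$. We define $I$ by the last expression in (3), and $G=\mathbb E_P\mathrm{GIF}(Y)$. The law of §3.2 always qualifies, because $-\log q_t$ grows at most linearly in $u$. The extra generality is used in §4. Put
$$\eta=\frac\sigma2\sqrt{n\,\min\{2I,\ \mathbb E_P|U|^2/\tau\}} .$$

In the proofs we replace $U$ by $U/\sqrt\tau$ and $b_{t,y}$ by $\sqrt\tau\,b_{t,y}$. This leaves $I,G,\Delta,\sigma,\eta$ unchanged and makes $\tau=1$ and $L=\sqrt\sigma$. Differentiation gives
$$\nabla\log q_t(y\mid u)=\sum_zq_t(z\mid u)(b_{t,y}-b_{t,z}),\tag{5}$$
$$H_t(u):=-\nabla^2\log q_t(y\mid u)=\tfrac12\sum_{z,z'}q_t(z\mid u)\,q_t(z'\mid u)\,(b_{t,z}-b_{t,z'})(b_{t,z}-b_{t,z'})^\top.\tag{6}$$
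Thus $\log q_t(y\mid\cdot)$ is concave and $\sqrt\sigma$-Lipschitz. The matrix $H_t(u)$ is the covariance of $b_{t,z}$ under $q_t(\cdot\mid u)$. It satisfies $H_t(0)=M_t$ and $\operatorname{tr}H_t(u)\le\sigma/2$.

For $\kappa>0$, define
$$\Lambda_t(u)=\mathrm{Id}+\kappa\sum_{s\le t}H_s(u),\qquad T_t(u)=\operatorname{tr}\bigl(H_t(u)\Lambda_{t-1}(u)^{-1}\bigr).$$
Let $\mu_t$ be the law of $U$ given $Y_{\le t}$ under $P$, let $m_t$ be its mean, and set
$$S_\kappa=\tfrac12\sum_t\mathbb E\,T_t(m_{t-1}).$$

**Proof story.** The argument has three moves.

- **(i) Tempered reduction.** We bound $(1-1/\kappa)I$ by $\Delta$ plus a sum of one-step log-normalizers. These involve the true posterior only through its mean.
- **(ii) One-step geometry.** We show that this sum is at most $(\kappa-1)S_\kappa$, up to a dimension-free relative error.
- **(iii) Return to the base prompt.** We replace $m_{t-1}$ by $0$, after which the sum telescopes to a log-determinant.

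Ignoring the errors, this gives $(1-1/\kappa)I-(\kappa-1)G\le\Delta$. At $\kappa=\sqrt{I/G}$, the left side is $(\sqrt I-\sqrt G)^2$.

#### 3.4.1 Tempered reduction

Let $\mathcal E_t$ be the family of probability densities proportional to
$$e^{\theta\cdot u-|u|^2/2}\prod_{s\le t}q_s(Y_s\mid u)^\kappa,\qquad\theta\in\mathbb R^d .$$
Each is admissible, and its potential has Hessian $\Lambda_t(u)$.

On every prefix of positive probability, $\mathrm{KL}(\mu_t\Vert\gamma)$ is finite, and hence so is the second moment of $\mu_t$. The divergence from $\mu_t$ to the member with parameter $\theta$ is a finite constant plus $\log\mathbb E\,e^{\theta\cdot(U-m_t)}$, the expectation being under the member with $\theta=0$. This function of $\theta$ is smooth, and it is coercive because that member has full support. Let $\nu_t\in\mathcal E_t$ be its minimizer. Stationarity says that *$\nu_t$ has mean $m_t$*.

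Define
$$N_t(y)=\bigl(\mathbb E_{\nu_{t-1}}q_t(y\mid U)^\kappa\bigr)^{1/\kappa},\qquad Z_t=\sum_yN_t(y).$$
The number $Z_t$ is the normalizer in Sibson's information of order $\kappa$ [13, 14].

**Lemma 3.4 (Tempered reduction).** For every $\kappa>0$,
$$(1-1/\kappa)\,I\le\Delta+\sum_t\mathbb E\log Z_t .$$

*Proof.* Write $\pi_t(y\mid u)$ for the token kernels of $P$, and $\bar\pi_t(y)=P(Y_t=y\mid Y_{<t})$. Put
$$k_0=\mathrm{KL}(\mu_0\Vert\gamma),\qquad i_t=\mathbb E\log\frac{\pi_t(Y_t\mid U)}{\bar\pi_t(Y_t)},\qquad\delta_t=\mathbb E\log\frac{\pi_t(Y_t\mid U)}{q_t(Y_t\mid U)}.$$
The chain rule gives $I=k_0+\sum_ti_t$ and $\Delta=k_0+\sum_t\delta_t$. Let $D_t=\mathbb E\,\mathrm{KL}(\mu_t\Vert\nu_t)$. Then $D_0\le k_0$, because $\gamma\in\mathcal E_0$.

Bayes' rule gives $\mu_t=\mu_{t-1}\,\pi_t(Y_t\mid\cdot)/\bar\pi_t(Y_t)$. The density $\nu_{t-1}\,q_t(Y_t\mid\cdot)^\kappa/N_t(Y_t)^\kappa$ belongs to $\mathcal E_t$. By the minimality of $\nu_t$,
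$$D_t\le D_{t-1}+i_t+\kappa\,\mathbb E\log\frac{N_t(Y_t)}{q_t(Y_t\mid U)}.$$
By Jensen's inequality conditionally on $Y_{<t}$,
$$\mathbb E\log\frac{N_t(Y_t)}{q_t(Y_t\mid U)}=\delta_t-i_t+\mathbb E\log\frac{N_t(Y_t)}{\bar\pi_t(Y_t)}\le\delta_t-i_t+\mathbb E\log Z_t .$$
Summing over $t$,
$$0\le D_n\le k_0+(1-\kappa)(I-k_0)+\kappa(\Delta-k_0)+\kappa\sum_t\mathbb E\log Z_t.$$
The terms in $k_0$ cancel. Divide by $\kappa$. ∎

#### 3.4.2 One-step geometry

A sample from $\nu_{t-1}$ may lie at distance $\sqrt d$ from its mean, so comparing Hessians pointwise would bring in the dimension. We average the scalar weights in (5) and (6) instead.

Fix a prefix and a point $m$. A *monomial of degree $a$ at $m$* is a product of at most $a$ factors of the form $\bigl(q_j(y\mid u)/q_j(y\mid m)\bigr)^{\pm1}$. The step $j$ and the token $y$ may vary between factors.

**Lemma 3.5 (Monomial averages).** Let $\rho$ be admissible with mean $m'$, where $|m'-m|\le s\sqrt\sigma$. Every monomial $W$ of degree $a$ at $m$ satisfies
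$$|\log\mathbb E_\rho W|\le\Bigl(as+\frac{a(a+1)}2\Bigr)\sigma .$$

*Proof.* For one factor, put $X=U-m'$ and $\xi_z=\nabla\log q_j(z\mid m')$. Then $|\xi_z|\le\sqrt\sigma$, $\sum_zq_j(z\mid m')\xi_z=0$, and
$$\log\frac{q_j(y\mid U)}{q_j(y\mid m')}=\xi_y\cdot X-\log\sum_zq_j(z\mid m')e^{\xi_z\cdot X}.$$
The first term has mean zero. The last logarithm is nonnegative by Jensen, and its mean is at most $\sigma/2$ by Jensen and (F2). Replacing $m'$ by $m$ changes the left side by at most $s\sigma$. Therefore $|\mathbb E_\rho\log W|\le a(s+\frac12)\sigma$.

Since $\log W$ is $a\sqrt\sigma$-Lipschitz, Jensen and (F2) give $0\le\log\mathbb E_\rho W-\mathbb E_\rho\log W\le a^2\sigma/2$. ∎

**Lemma 3.6 (One-step geometry).** If $\kappa>1$, then
$$\log Z_t\le\tfrac{\kappa-1}2\,e^{31\kappa\sigma}\,T_t(m_{t-1}).$$
If $0<\kappa<1$ and $\sigma\le1/32$, then
$$\log Z_t\le-\tfrac{1-\kappa}2\,(1-32\sigma)\,T_t(m_{t-1}).$$

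*Proof.* Fix the prefix. Write $\nu,m,\Lambda$ for $\nu_{t-1},m_{t-1},\Lambda_{t-1}$, and $q,b_y,H,Z$ for $q_t,b_{t,y},H_t,Z_t$. Put
$$T=T_t(m),\quad F_y=\log q(y\mid\cdot),\quad\bar q_y=q(y\mid m),\quad R_y=q(y\mid\cdot)/\bar q_y,\quad w_y=\bar q_y\,\mathbb E_\nu R_y .$$
Note that $\sum_yw_y=1$.

*Step 1 (reduction to variances).* Let $\varphi_y(s)=\log\mathbb E_\nu e^{sF_y}$, so that $\varphi_y(0)=0$. The mean value theorem for the second divided difference at $0,1,\kappa$ gives $s_y\in[0,\max\{1,\kappa\}]$ with
$$\frac{\varphi_y(\kappa)}\kappa-\varphi_y(1)=\frac{\kappa-1}2\,v_y,\qquad v_y:=\varphi_y''(s_y)=\operatorname{Var}_{\rho_y}F_y,$$
where $\rho_y\propto\nu e^{s_yF_y}$. The density $\rho_y$ is admissible, and its potential has Hessian $\Lambda+s_yH$. Hence $v_y\le\sigma$ by (F1).

We have $Z=\sum_yw_ye^{(\kappa-1)v_y/2}$. Using $\log Z\le Z-1$, and $e^x-1\le xe^x$ for real $x$,
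$$\log Z\le\frac{\kappa-1}2\sum_yw_yv_y\,e^{(\kappa-1)v_y/2}.\tag{7}$$

For a unit vector $\omega$, the derivative in $s\ge0$ of the mean of $\omega\cdot U$ under the density proportional to $\nu e^{sF_y}$ is $\operatorname{Cov}(\omega\cdot U,F_y)$. By (F1), its absolute value is at most $\sqrt\sigma$. So the mean of $\rho_y$ is within $s_y\sqrt\sigma$ of $m$. Lemma 3.5 therefore applies to $\rho_y$ with $s=\max\{1,\kappa\}$, and to $\nu$ with $s=0$.

*Step 2 (stability under reweighting).* For a matrix $\Pi\succeq0$, write
$$[y,z,z']_\Pi=\bar q_y\bar q_z\bar q_{z'}\,(b_y-b_z)^\top\Pi\,(b_y-b_{z'}).$$
These numbers sum to $\operatorname{tr}(\Pi H(m))$. By Cauchy–Schwarz and (6), their absolute values sum to at most $2\operatorname{tr}(\Pi H(m))$. Consequently, if $|\log c_{yzz'}|\le\epsilon$ for all indices,
$$\Bigl|\sum_{y,z,z'}c_{yzz'}[y,z,z']_\Pi-\operatorname{tr}(\Pi H(m))\Bigr|\le2(e^\epsilon-1)\operatorname{tr}(\Pi H(m)).\tag{8}$$

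*Step 3 (the inverse Hessian).* By (6), $\Lambda(u)=\sum_jW_j(u)A_j$, where the $A_j\succeq0$ are constant and each $W_j$ is a monomial of degree 2 at $m$. The identity is one of these terms, with weight $1$. Put $\Pi_j=\Lambda(m)^{-1}A_j\Lambda(m)^{-1}$. Since $\sum_jA_j=\Lambda(m)$, we have $\sum_j\Pi_j=\Lambda(m)^{-1}$. We claim the Gauss–Markov comparison
$$\Lambda(u)^{-1}\preceq\sum_jW_j(u)^{-1}\,\Pi_j .\tag{9}$$
Given a vector $h$, let $h_u=\Lambda(u)^{-1}h$ and $h_m=\Lambda(m)^{-1}h$. By Cauchy–Schwarz,
$$h^\top\Lambda(u)^{-1}h=\sum_jh_m^\top A_jh_u\le\Bigl(\sum_j\frac{h^\top\Pi_jh}{W_j(u)}\Bigr)^{1/2}\Bigl(\sum_jW_j(u)\,h_u^\top A_jh_u\Bigr)^{1/2}.$$
The last sum equals $h^\top\Lambda(u)^{-1}h$, which proves (9).

*Step 4 (the case $\kappa>1$).* By (F1), $v_y\le\mathbb E_{\rho_y}[\nabla F_y^\top\Lambda(U)^{-1}\nabla F_y]$. Substituting (5) and (9),
$$\sum_yw_yv_y\le\sum_j\sum_{y,z,z'}c^j_{yzz'}[y,z,z']_{\Pi_j},\qquad c^j_{yzz'}=\mathbb E_\nu[R_y]\;\mathbb E_{\rho_y}[R_zR_{z'}/W_j].$$
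Lemma 3.5 in degrees 1 and 4 gives $|\log c^j_{yzz'}|\le\sigma+(4\kappa+10)\sigma\le15\kappa\sigma$. Applying (8) to each $\Pi_j$ and summing,
$$\sum_yw_yv_y\le(2e^{15\kappa\sigma}-1)T\le e^{30\kappa\sigma}T.$$
The exponential in (7) is at most $e^{\kappa\sigma}$, and the first claim follows.

*Step 5 (the case $\kappa<1$).* Lemma 3.5 in degree 2 gives
$$\mathbb E_{\rho_y}[\Lambda+s_yH]\preceq e^{5\sigma}\Lambda(m)+\sigma\,\mathrm{Id}\preceq e^{6\sigma}\Lambda(m).$$
By (F3) and (5),
$$\sum_yw_yv_y\ge e^{-6\sigma}\sum_{y,z,z'}c_{yzz'}[y,z,z']_{\Lambda(m)^{-1}},\qquad c_{yzz'}=\mathbb E_\nu[R_y]\,\mathbb E_{\rho_y}[R_z]\,\mathbb E_{\rho_y}[R_{z'}].$$
Here $|\log c_{yzz'}|\le5\sigma$, and $e^{5\sigma}-1\le6\sigma$ for $\sigma\le1/32$. So (8) gives $\sum_yw_yv_y\ge e^{-6\sigma}(1-12\sigma)T$.

In (7) the prefactor is now negative and the exponential is at least $e^{-\sigma}$. The second claim follows from $e^{-7\sigma}(1-12\sigma)\ge1-32\sigma$. ∎

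**Lemma 3.7 (Choice of the power).** Let $a\ge0$ and $\sigma\le1/32$.

(a) If $S_\kappa\le e^{\kappa\sigma}a^2$ for all $\kappa>1$, then $(1-32\sigma)\sqrt I\le a+\sqrt\Delta$.

(b) If $S_\kappa\ge a^2$ for all $0<\kappa<1$, then $(1-32\sigma)a\le\sqrt I+\sqrt\Delta$.

*Proof.* (a) We may assume $I>0$ and, by continuity, $a>0$. Put $\alpha=32\sigma+a/\sqrt I$. If $\alpha\ge1$, the claim is immediate. Otherwise take $\kappa=1/\alpha$, so that
$$e^{32\kappa\sigma}\le(1-32\kappa\sigma)^{-1}=\alpha\sqrt I/a.$$
Lemmas 3.4 and 3.6 give
$$(1-\alpha)I\le\Delta+(\kappa-1)e^{32\kappa\sigma}a^2\le\Delta+(1-\alpha)\,a\sqrt I .$$
Since $a\le\alpha\sqrt I$, we get $(1-\alpha)^2I\le\Delta$, which is the claim.

(b) Put $a'=a\sqrt{1-32\sigma}$. The same lemmas give $(1-\kappa)(a'^2-I/\kappa)\le\Delta$ for $0<\kappa<1$. If $a'>\sqrt I$, let $\kappa\to\sqrt I/a'$ to obtain $(a'-\sqrt I)^2\le\Delta$. In either case, $(1-32\sigma)a\le a'\le\sqrt I+\sqrt\Delta$. ∎

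#### 3.4.3 Return to the base prompt

**Lemma 3.8 (Telescoping and recentering).** On every transcript,
$$\tfrac12\sum_tT_t(0)\le e^{\kappa\sigma}\,\mathrm{GIF}(Y)\quad(\kappa>1),\qquad\tfrac12\sum_tT_t(0)\ge\mathrm{GIF}(Y)\quad(\kappa<1),\tag{10}$$
$$T_t(u')\le e^{2\sqrt\sigma|u-u'|}\,T_t(u).\tag{11}$$
Moreover, $S_\kappa^0:=\frac12\sum_t\mathbb E\,T_t(0)$ satisfies $\bigl|\sqrt{S_\kappa}-\sqrt{S_\kappa^0}\bigr|\le\eta$.

*Proof.* At $u=0$, the eigenvalues $\lambda$ of $\kappa\Lambda_{t-1}^{-1/2}H_t\Lambda_{t-1}^{-1/2}$ lie in $[0,\kappa\sigma]$. On this interval $\log(1+\lambda)\le\lambda\le e^{\kappa\sigma}\log(1+\lambda)$. Summing over eigenvalues and over $t$,
$$\log\det\Lambda_n(0)\le\kappa\sum_tT_t(0)\le e^{\kappa\sigma}\log\det\Lambda_n(0).$$
For $A\succeq0$, the function $\kappa^{-1}\log\det(\mathrm{Id}+\kappa A)$ is nonincreasing in $\kappa$. This proves (10).

Let $c=e^{\sqrt\sigma|u-u'|}$, so that $q_s(y\mid u')\le c\,q_s(y\mid u)$. A covariance matrix is dominated by the second-moment matrix about any point. Taking that point to be the mean of $b_{s,y}$ under $q_s(\cdot\mid u)$ gives $H_s(u')\preceq cH_s(u)$. The same holds with $u,u'$ exchanged, so $\Lambda_{t-1}(u')^{-1}\preceq c\,\Lambda_{t-1}(u)^{-1}$. This proves (11).

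Put $f_t=\sqrt{T_t/2}$, so that $f_t\le\sqrt\sigma/2$. By (11),
$$f_t(u')-f_t(u)\le(1-1/c)f_t(u')\le\tfrac\sigma2|u-u'| .$$
Thus $f_t$ is $\sigma/2$-Lipschitz, and Minkowski's inequality gives
$$\Bigl|\sqrt{S_\kappa}-\sqrt{S^0_\kappa}\Bigr|\le\frac\sigma2\Bigl(\sum_t\mathbb E|m_{t-1}|^2\Bigr)^{1/2}.$$
By conditional Jensen, $\mathbb E|m_{t-1}|^2\le\mathbb E|m_n|^2\le\mathbb E|U|^2$. Finally, the identity $\mathrm{KL}(\mu_n\Vert\gamma)=\mathrm{KL}(\mu_n\Vert\mathcal N(m_n,\mathrm{Id}))+|m_n|^2/2$ gives $\mathbb E|m_n|^2\le2I$. ∎

We now return to the original units.

> **Theorem 3.9 (Two-sided transcript soundness).** For every transcript length $n$, dimension $d$, vocabulary and scale $\tau>0$, with $\sigma=L^2\tau$,
> $$(1-32\sigma)\sqrt I\le\sqrt G+\sqrt\Delta+\eta,\qquad(1-32\sigma)\sqrt G\le\sqrt I+\sqrt\Delta+\eta .$$
> For the model's own law, $\eta=\frac\sigma2\sqrt{n\min\{2I,d\}}$. In particular,
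> $$|\sqrt I-\sqrt G|\le\sqrt\Delta+33\,\sigma\sqrt n\,\max\{\sqrt I,\sqrt G\}.\tag{12}$$

*Proof.* The first two inequalities are trivial if $\sigma>1/32$. Otherwise, Lemma 3.8 gives
$$S_\kappa\le e^{\kappa\sigma}(\sqrt G+\eta)^2\quad(\kappa>1),\qquad S_\kappa\ge(\sqrt G-\eta)_+^2\quad(\kappa<1).$$
Apply the two parts of Lemma 3.7. For (12), use $\eta\le\sigma\sqrt{nI/2}$. ∎

**Corollary 3.10 (Optimal local soundness).** Under Assumption 3.1 there are $C,\tau_0>0$, depending only on $d,L,K,r,\beta$, such that
$$|\sqrt I-\sqrt G|\le C\tau\sqrt n\qquad\text{for all }n\ge1\text{ and }\tau\le\tau_0 .$$
With these five parameters fixed and $\tau\to0$:

(a) For one token, $I(U;Y_1)=\frac12\log\det(\mathrm{Id}+\tau M_1)+O(\tau^{3/2})$.

(b) If $n=o(\tau^{-2})$, then $\sqrt I-\sqrt G\to0$.

(c) If $n\tau^2=o(G)$, then $I/G\to1$.

*Proof.* Lemma 3.3 gives $\sqrt\Delta=O(\tau\sqrt n)$. Also $\eta\le\sigma\sqrt{nd}/2$ and $G\le\frac\tau2\sum_t\mathbb E\operatorname{tr}M_t\le n\sigma/4$. For $\sigma\le1/64$ and $\tau\le1$, Theorem 3.9 then gives $\sqrt I=O(\sqrt{n\tau})$. So every error term in its first two inequalities is $O(\tau\sqrt n)$. This proves the bound, (b) and (c). For (a), multiply by $\sqrt I+\sqrt G=O(\sqrt\tau)$. ∎

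*Remark.* Part (a) strengthens (1) under the same hypothesis. Parts (b) and (c) cover $\tau^{-1}\ll n\ll\tau^{-2}$, where the log-determinant can be of smaller order than the trace.

## 4. Implementation

**The monitor.** The matrix $M_t$ is determined before token $t$ is sampled. Given a budget $g$, a monitor can halt as soon as including $M_t$ would push the running score above $g$, and then pad the transcript with passive steps. The result is again a transcript channel, and it has $\mathrm{GIF}(Y)\le g$ surely. The halting time is part of $Y$, so its leakage is counted.

**Corollary 4.1 (Soundness under a budget).** Let $I$ and $\Delta$ refer to the monitored channel.

(a) For every $n$,
$$(1-32\sigma)\sqrt I\le(1+2\zeta)\sqrt g+\sqrt\Delta,\qquad\zeta:=\bigl(\mathbb E(e^{L|U|}-1)^2\bigr)^{1/2},$$
and $\zeta=O(\sqrt{\sigma d})$ when $\sigma d\le1$.

(b) Suppose an attacker maps each transcript $y$ to a set $A_y$ with $\gamma(A_y)\le e^{-k}$, where $k\ge0$. With $\varepsilon=\sigma(32+\sqrt{n/2})$,
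$$\sqrt{P(U\in A_Y)}\le\exp\Bigl(-\tfrac12\bigl((1-\varepsilon)\sqrt k-\sqrt g\bigr)_+^2\Bigr)+\sqrt\Delta .$$

*Proof.* (a) Assume $\sigma\le1/32$ and normalize as in §3.4. For $\kappa>1$, (10) and (11) give $S_\kappa\le e^{\kappa\sigma}g\,\mathbb E\max_te^{2L|m_t|}$. By convexity,
$$0\le e^{L|m_t|}-1\le\mathbb E[e^{L|U|}-1\mid Y_{\le t}].$$
Doob's $L^2$ inequality therefore gives $\mathbb E\max_te^{2L|m_t|}\le(1+2\zeta)^2$. Apply Lemma 3.7(a). The estimate on $\zeta$ follows from $e^x-1\le xe^x$, Cauchy–Schwarz and (F2).

(b) Let $E=\{U\in A_Y\}$. We may assume $\varepsilon<1$ and $Q(E)>0$. Following Marton's conditioning argument [19], apply Theorem 3.9 to the joint law $Q(\cdot\mid E)$. Its defect is $\log(1/Q(E))$ and its mean score is at most $g$. Its posterior given $y$ is carried by $A_y$, and so has divergence at least $k$ from $\gamma$. Hence
$$(1-\varepsilon)\sqrt k\le\sqrt g+\sqrt{\log(1/Q(E))}.$$
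Finally, (F4) gives $\sqrt{P(E)}\le\sqrt{Q(E)}+\sqrt\Delta$. ∎

**Scope.** Both $G$ and the sum (4) are plain averages over sampled runs, with no posterior integration. The guarantees concern Gaussian embedding perturbations, as in [1], and transcripts generated from the perturbed prompt. They require a bound $L$ valid at all prefixes, and they are informative only when $L^2\tau$ is small.

## 5. Evaluation

We test the theorem analytically, on three families of channels. Tokens take values $\pm1$, and a token with *log-odds* $z$ equals $+1$ with probability $1/(1+e^{-z})$. Write $w(z)=e^z/(1+e^z)^2$ for its Fisher weight.

### 5.1 RQ1: Can the one-token remainder be smaller?

**Proposition 5.1.** For $d=n=1$ and log-odds $z(u)=u+u|u|$, Assumption 3.1 holds and
$$I=G+\frac{\tau^{3/2}}{\sqrt{2\pi}}+O(\tau^2).$$

*Proof.* The remainder $u|u|$ satisfies the assumption with $K=1$. Since $z$ is odd, the token is marginally uniform. The divergence from uniform at log-odds $z$ is $\int_0^zs\,w(s)\,ds=z^2/8+O(z^4)$, uniformly in $z$. Thus
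$$I=\tfrac\tau8+\tfrac14\mathbb E|U|^3+O(\tau^2).$$
Now use $\mathbb E|U|^3=2\sqrt{2/\pi}\,\tau^{3/2}$ and $G=\frac12\log(1+\tau/4)$. ∎

> **RQ1 takeaway.** The exponent $3/2$ is optimal under the assumption of [1].

### 5.2 RQ2: Are the defect term and the horizon necessary?

**Proposition 5.2.** Fix $d\ge2$ and $K>0$. Let every token have log-odds $z(u)=u_1u_2$, or let every token have log-odds $z(u)=K|u|^2\operatorname{sign}u_1$. Then $G=0$, and $I\ge c\min\{1,n\tau^2\}$ for a constant $c>0$, all $n$ and all small $\tau$. If $n\tau^2\to0$, then
$$I\sim\Delta\sim\tfrac n8\,\mathbb Ez(U)^2 .$$

*Proof.* All $B_t$ vanish, so $G=0$ and we may take $L=0$. Theorem 3.9 and the first estimate in the proof of Lemma 3.3 give $I\le\Delta\le\frac n8\mathbb Ez(U)^2$.

Let $\theta=\tanh(z(U)/2)$ and $\hat\theta_t=\mathbb E[\theta\mid Y_{<t}]$. By the chain rule and Pinsker's inequality,
$$I\ge\tfrac12\sum_t\mathbb E(\theta-\hat\theta_t)^2=\tfrac12\sum_t\bigl(\mathbb E\theta^2-\mathbb E[\theta\hat\theta_t]\bigr).$$
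By symmetry $\mathbb E\theta=0$, so $\theta\hat\theta_t$ has mean zero under $P_U\otimes P_Y$. Its second moment is at most $\mathbb E\theta^4$ under both $P$ and $P_U\otimes P_Y$. Cauchy–Schwarz and (F4) therefore give $\mathbb E[\theta\hat\theta_t]\le2\sqrt{I\,\mathbb E\theta^4}$.

As $\tau\to0$, we have $\mathbb E\theta^2\sim\frac14\mathbb Ez(U)^2\asymp\tau^2$ and $\mathbb E\theta^4=O(\tau^4)$. Hence, uniformly in $n$,
$$I\ge\tfrac n8\,\mathbb Ez(U)^2\,\bigl(1-o(1)-C\sqrt I\bigr).$$
The first claim follows by separating the cases $C\sqrt I\ge1/2$ and $C\sqrt I<1/2$. If $n\tau^2\to0$, the upper bound forces $I\to0$, and the two bounds match. ∎

For the second choice of $z$, this flow is asymptotic to $nK^2\tau^2d(d+2)/8$, the leading term of Lemma 3.3. Both channels have the same base-prompt logits and Jacobians as a sequence of fair coins, which leaks nothing.

> **RQ2 takeaway.** The coefficient $1$ of $\sqrt\Delta$ is optimal, and so is the rate $\tau\sqrt n$ for $n\le\tau^{-2}$. No score built from base-prompt logits and Jacobians has vanishing worst-case error at $n\asymp\tau^{-2}$.

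### 5.3 RQ3: Is the relative error necessary for affine logits?

**Proposition 5.3.** There is $c>0$ with the following property. For all small $\sigma$ and all integers $k\in[\sigma^{-3/2},\sigma^{-2}]$, some channel with $L^2\tau=\sigma$, $d=n=2k$ and $\Delta=0$ satisfies
$$\sqrt I-\sqrt G\ge c\,\sigma\sqrt{nI}.$$

*Proof.* Take $\tau=1$, and let $e_1,\dots,e_{2k}$ be the standard basis. For $t\le k$, use log-odds $\sqrt\sigma\,u_t$. Put $v=k^{-1/2}\sum_{t\le k}Y_te_t$. For $t>k$, use log-odds $-1+\sqrt{\sigma/2}\,(v\cdot u+u_t)$. Then $L=\sqrt\sigma$ and $\Delta=0$. Set $A=\frac{k\sigma}2w(0)+\frac{k\sigma}4w(-1)$.

*Step 1 (the score).* Choose an orthonormal basis containing $v$ and $e_{k+1},\dots,e_{2k}$. The diagonal entry of $\mathrm{Id}+\sum_tM_t$ is at most $1+k\sigma$ at $v$. It is $1+\sigma w(-1)/2$ at each $e_t$ with $t>k$, and $1+\sigma w(0)$ elsewhere. Hadamard's inequality gives
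$$G\le A+\tfrac12\log(1+k\sigma).$$

*Step 2 (the flow).* By (12) with $n=1$, a single token with log-odds $a+\sqrt s\,U_1$ carries $(1+O(s))\,s\,w(a)/2$ nats, uniformly in $a$. The chain rule and conditional independence give
$$\begin{aligned}I&\ge I(U_{\le k};Y_{\le k})+I(U_{>k};Y_{>k}\mid U_{\le k},Y_{\le k})\\&=\tfrac{k\sigma}2w(0)+\tfrac{k\sigma}4\,\mathbb E\,w(-1+X)+O(k\sigma^2),\end{aligned}$$
where $X=\sqrt{\sigma/2}\;v\cdot U$.

The variables $Y_tU_t$ for $t\le k$ are independent, with mean $(1+O(\sigma))\sqrt\sigma/2$ and variance at most $1$. So
$$\mathbb EX=(1+O(\sigma))\,\sigma\sqrt{k/8}\in[0,\tfrac12],\qquad\operatorname{Var}X\le\sigma/2 .$$
The function $w''$ is bounded, and $w'$ is bounded below by a positive constant on $[-1,-\frac12]$. Hence $I\ge A+c_1k^{3/2}\sigma^2-O(k\sigma^2)$ for some $c_1>0$.

*Step 3 (comparison).* As $\sigma\to0$, the gain $k^{3/2}\sigma^2\ge\sigma^{-1/4}$ dominates both $k\sigma^2$ and $\log(1+k\sigma)$. Since $G\le n\sigma/4$, we obtain $I\ge(1+c_2\sigma\sqrt k)\,G$ for some $c_2>0$. The claim follows because $\sigma\sqrt k\le1$. ∎

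> **RQ3 takeaway.** The order $L^2\tau\sqrt n$ in (12) is optimal for a dimension-free bound. Early tokens can steer later ones to a region where the Fisher weights exceed their base-prompt values.

## 6. Related Work

**Geometric information flow.** The perturbation model, the Fisher pullback, the one-token score and the locality assumption come from Štorek et al. [1]. The first-order relation between mutual information and Fisher information for weak inputs is classical [2], and second-order expansions are known for channels with Gaussian noise [3]. These expansions hold the channel fixed, whereas our transcript may grow as $\tau$ shrinks.

**Fisher bounds on mutual information.** Efroimovich's inequality [4] was extended to other priors by Aras et al. [5], and Górecki et al. [6] give related scalar bounds. Doumbouya, Vidard and Zahm [7] obtain two-sided determinant bounds for observations with smooth densities, using averaged covariance and Fisher matrices. These results use information from the whole parameter space, and they remain meaningful at large scales where ours is vacuous. Ours uses base-prompt derivatives and keeps the average over transcripts outside the determinant. Clarke and Barron [8] derive log-determinant asymptotics for many i.i.d. observations under a fixed prior.

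**Sequential prediction.** Log-determinant regret bounds for Bayesian generalized linear models appear in Kakade and Ng [9]. The Hessian comparison behind (11) is Bach's self-concordance idea [10], used for logistic bandits in [11]. The telescoping in (10) is the elliptical potential argument [12]. The normalizer $Z_t$ is Sibson's [13], and $N_t/Z_t$ is a one-step $\alpha$-NML predictor [14]. Lemma 3.4 is a sequential, mean-matched form of the variational characterization of Sibson's information [15], and it is related to Arimoto's converse with feedback [16]. To our knowledge, the dimension-free estimate of Lemma 3.6 and the resulting square-root comparison are new.

**Leakage accounting.** Halting at an adaptively consumed budget is the idea of a privacy filter [20]. Hannun et al. [21] use Fisher information as a leakage measure. PAC-private generation [22] bounds the mutual information of a token stream by a sum of per-token budgets. Our monitor charges increments of a log-determinant, so repeated exposure of one direction costs only logarithmically.

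## 7. Conclusion

We extended the local soundness of GIF to a two-sided, finite-scale theorem for entire transcripts. The accumulated Fisher log-determinant matches the true flow, in square root, up to the linearization defect and a relative error of order $L^2\tau\sqrt n$. Both errors are necessary. Under local regularity, the resulting one-token remainder $\tau^{3/2}$ and horizon $\tau^{-2}$ cannot be improved.
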